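# Pausing versus Dropping Donors: The Price of Unknown Donor Types in Fundraising Campaigns

Claude

*Autonomous unpublished manuscript*

A non-profit organization that has mailed its donors for $t$ years has seen no donation history longer than $t$ years, however many donors it has. We determine what this costs. In the send/no-send campaign model of Wang, Peura, Mikolon and Wiesemann, with $K$ hidden donor types and $T$ periods, we compare an organization that must learn the types with one that knows them and acts optimally. Let $\tau=\min\{K,\sqrt{T\ln T}\}$. With a single campaign and a sufficiently large donor pool, the minimax loss per donor is $\Theta(1)$, whatever $K$ and $T$ are. This rests on the option to pause donors and reactivate them later. Without that option, and with at least three donation amounts, the loss is $\Theta(\min\{\tau,\sqrt{\tau\ln T}\})$. With two or more campaigns it is $\Theta(\sqrt\tau)$, even with reactivation. We assume neither separation nor balance of the types, and the lower bounds hold for every pool size.

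*Key words:* fundraising, latent bandit, empirical Bayes, optimal stopping, moment matching

## 1. Introduction

We ask how much a non-profit organization (NPO) loses because it does not know what kinds of donors it has. Our setting is the mail fundraising model of Wang, Peura, Mikolon and Wiesemann (henceforth Wang et al.). An NPO runs the same $C$ campaigns in each of $T$ years and decides, donor by donor, which letters to send. Letters are costly, donations take a few standard amounts, and each donor belongs to one of $K$ hidden types.

Wang et al. treat two scenarios, one in which the donation distributions of the types are known and one in which they must be learned. For each, they bound the regret of an explore-then-exploit algorithm against a clairvoyant who sees every donor's type. We compare the two scenarios with each other, with both played optimally. The difference measures what a representative archive of past donations is worth. We call its worst-case value per donor the *price of unknown types*.

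The organization in their study has about 1.5 million donors and five years of records. Can donors make up for years? With a large pool, a negligible share of donors can serve as a panel that receives every letter, so learning about the population looks free. However, the panel ages at the same speed as everybody else. After $t$ years it reveals at most the first $t$ moments of the distribution of types, while the value of a letter depends on what it teaches for the remaining $T-t$ years.

We determine the price in a large pool up to constant factors. With $\tau=\min\{K,\sqrt{T\ln T}\}$, its order is as follows.

| Setting | Price | If $\ln T\ge K$ | If $K$ is unrestricted |
|---|---|---|---|
| One campaign (Theorem 1) | $1$ | $1$ | $1$ |
| One campaign, no reactivation, at least three amounts (Theorem 2) | $\min\{\tau,\sqrt{\tau\ln T}\}$ | $K$ | $T^{1/4}(\ln T)^{3/4}$ |
| Two or more campaigns (Theorem 3) | $\sqrt\tau$ | $\sqrt K$ | $(T\ln T)^{1/4}$ |

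The first row is attained by a cautious policy: mail a donor only if every population consistent with the panel calls for it, and otherwise pause her. The second row shows that pausing cannot be replaced by dropping, although an NPO that knows the types never needs to reactivate anybody. The third row shows that a second campaign creates an obstacle that no policy can avoid. One campaign can supply free information about the other, and whether to wait for this information depends on features of the population that are not yet visible.

**Notation:** We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Constants, including $A,A_1,A_2,\ldots$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $C$, the donation amounts and the letter costs, but on nothing else. For a measure $\mu$ and a function $f$, $|\mu|$ is the total mass and $f\mu$ is the measure with density $f$ with respect to $\mu$. The Chebyshev polynomial of degree $k$ is $\mathrm{Ch}_k$.

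## 2. Related Literature

We draw on three areas: (1) bandits with latent types, (2) learning priors and mixtures, and (3) stopping rules.

### 2.1. Bandits with Latent Types

For known types, Wang et al. obtain logarithmic regret with a constant that depends on how well the types can be told apart. For unknown types and a large pool, their separation-free bound has order $T^{2/3}$ up to a logarithm. Latent bandits are also studied by Maillard and Mannor (2014) and Hong et al. (2020). Pal et al. (2023) obtain nearly minimax regret for unknown clusters under incoherence conditions, which amounts to about $\sqrt T$ per user in a large pool. These results use the clairvoyant benchmark, so they do not isolate the cost of not knowing the types.

The closest work with our benchmark is Kwon et al. (2022). They learn a near-optimal policy for a mixture of $K$ bandits from moments of order at most $2K-1$, without separation. Their users arrive one after another, so complete histories are available and our obstacle does not arise. Mailing everybody for $2K-1$ periods and then using their approach gives a price of $O(K)$ in a large pool, and ignoring the other donors gives $O(\sqrt T)$. The resulting $O(\min\{K,\sqrt T\})$ is the best bound we know to be available from the bandit literature, and we know of no earlier nontrivial lower bound.

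### 2.2. Learning Priors and Mixtures

Competing with a decision maker who knows the prior is the empirical Bayes program of Robbins (1956). Simchowitz et al. (2021) and Bastani et al. (2022) pursue it for sequences of bandit tasks. Hong et al. (2022) allow concurrent tasks in a hierarchical model.

That $2K-1$ observations per individual identify a $K$-component mixture is known (Rabani et al. 2014, Vandermeulen and Scott 2019). So is the fact that, for binary outcomes, about $\sqrt{T\ln T}$ moments nearly determine the law of $T$ observations (Bogdanov et al. 2019; see also Vinayak et al. 2019). Lemma 3 gives the versions of these facts that we need, and we claim no novelty for them. Our lower bounds use moment matching, a standard device (Lepski et al. 1999, Cai and Low 2011) that also appears for bandit priors in Guha (2026). What we add is an analysis of the decisions that must be taken before these moments become available.

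### 2.3. Stopping Rules

With a known prior, a one-armed bandit is solved by a stopping rule (Bradt et al. 1956). Farias and Madan (2011) study irrevocable policies for multi-armed bandits with known priors. Lemma 7 below is a quantitative relative of the smooth-fit principle (Peskir and Shiryaev 2006) that holds uniformly over priors. Its proof uses a barrier that depends on the running maximum of a random walk, in the spirit of Azéma and Yor (1979).

## 3. Problem Definition and Donor Panels

We first define the price of unknown types. We then describe what a panel of donors reveals over time.

### 3.1. Campaign Problem and Performance Metric

Donations lie in a finite set $\mathcal R\subset[0,1]$ that contains $0$ and $1$. A letter of campaign $c$ costs $e_c\in(0,1)$. Let $\Omega=\mathcal R^C$ and $m=|\Omega|$, and let $\mathcal S$ be the simplex of distributions on $\Omega$.

A *type* is a product distribution $q\in\mathcal S$ that describes what a donor would give to the $C$ campaigns in one period. We write $u_c(q)$ for its expected donation to campaign $c$ minus $e_c$. A *population* $G$ is a distribution over types. The set $\mathcal G_K$ contains the populations supported on at most $K$ types, and $K=\infty$ means no restriction.

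Each of $D$ donors draws a hidden type $q_d$ independently from $G$. (Wang et al. instead fix the number of donors of each type.) Given the types, donations are independent across donors and periods. They are received and observed only when a letter is sent. A *policy* chooses actions $a_{dct}\in\{0,1\}$ over $T\ge2$ periods, using all donors' observations from earlier periods. As in Wang et al., its regret is

$$R(G)=\frac1D\,\mathbb E\sum_{d,c,t}\big(u_c(q_d)^+-a_{dct}\,u_c(q_d)\big).$$

Let $R^\star(G)$ be the least regret of a policy that knows $G$. The price of unknown types is

$$P(K,T,D)=\inf_{\text{policies}}\ \sup_{G\in\mathcal G_K}\big(R(G)-R^\star(G)\big).$$

A policy is *irrevocable* if $a_{dct}$ is nonincreasing in $t$. The explore-then-exploit algorithms analyzed by Wang et al. are irrevocable. We write $P_{\rm irr}$ for the price when the infimum is restricted to such policies.

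A *rule* is a possibly randomized policy for a single donor. Let $V(\pi,G)$ be the expected net revenue of a rule $\pi$, and let $V^\star(G)=\max_\pi V(\pi,G)$. The law of $n$ periods of potential donations is $P_G^n=\int q^{\otimes n}\,dG$, and we put $\mathrm{dist}_n(G,G')=\|P^n_G-P^n_{G'}\|_1$.

**Lemma 1.** *Fix a policy. For each $G$ there is a rule $\pi^G$ with the same regret under $G$, and it is irrevocable if the policy is. If $\mathrm{dist}_n(G,G')=0$, then $\pi^G$ and $\pi^{G'}$ behave identically in the first $n$ periods. Moreover, $P(K,T,D)\ge e_1(1-e_1)$.*

In particular, $R(G)-R^\star(G)=V^\star(G)-V(\pi^G,G)$. As a baseline, the *stop-loss rule with limit $b$* sends a campaign until its cumulative net revenue is at most $-b$.

**Lemma 2.** *Run the stop-loss rule for $s$ periods on a campaign with expected net donation $u$. If $u\le0$, the regret is at most $b+1$. If $u>0$, the rule stops with probability at most $\exp(-2b^2/s)$. For $b=\sqrt s$, the regret is at most $2\sqrt s$ for every $u$.*

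### 3.2. What a Panel Reveals

Short histories determine the integrals of low-degree polynomials, and these carry information about longer histories.

**Lemma 3.**

*(i) If a polynomial $p$ has degree at most $n$ and $|p|\le B$ on $\mathcal S$, then $|\int p\,d(G-G')|\le B(12m^2)^n\,\mathrm{dist}_n(G,G')$.*

*(ii) There is $A_1\ge1$ such that, for all $F:\Omega^s\to[0,1]$ and $n\ge0$, the function $q\mapsto\mathbb E_qF$ is within $A_1\exp(-n^2/(A_1s))$ of a polynomial of degree at most $n$, uniformly on $\mathcal S$.*

*(iii) For $K<\infty$ and $G,G'\in\mathcal G_K$, we have $\mathrm{dist}_T(G,G')\le(2T+1)^{2K-1}\mathrm{dist}_{2K-1}(G,G')$.*

For constants $A_2,A_3\ge1$, define

$$H=\min\big\{2K-1,\ \lceil A_2\sqrt{T\ln T}\rceil,\ T\big\},\qquad \varepsilon=T^{-A_3H},\qquad \xi_t=A_3\exp(-t/A_3).$$

Note that $H\asymp\tau$.

**Lemma 4.** *One can choose $A_2$ and $A_3$ so that the following hold for all $G,G'\in\mathcal G_K$.*

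*(i) If $\mathrm{dist}_H(G,G')\le2\varepsilon$, then $\mathrm{dist}_T(G,G')\le1/T$. Hence $|V(\pi,G)-V(\pi,G')|\le C$ for every rule $\pi$.*

*(ii) Let $t\le H$ and $\mathrm{dist}_{t-1}(G,G')\le2\varepsilon$. Let $f(q)$ be the probability of an event in $\Omega^t$, and let $\psi$ be a polynomial of degree at most $(t-1)/2$ with $|\psi|\le B$ on $\mathcal S$. Then $|\int\psi f\,d(G-G')|\le B\xi_t$.*

All our algorithms send every letter to a *panel* of $D_0=\lceil m^HT^2/\varepsilon^2\rceil$ donors. Let $\hat P^t$ be the empirical law of their first $t$ periods, and define the confidence sets

$$\mathcal C_t=\{G'\in\mathcal G_K:\|\hat P^t-P^t_{G'}\|_1\le\varepsilon\},\qquad 0\le t\le H.$$

The algorithms act arbitrarily if such a set is empty. The good event is

**(E)** The true population lies in $\mathcal C_H$, and therefore in $\mathcal C_t$ for every $t\le H$.

Since $\mathbb E\|\hat P^H-P_G^H\|_1\le\sqrt{m^H/D_0}$, Markov's inequality shows that **(E)** fails with probability at most $1/T$. We call the pool *large* if $D\ge TD_0$, which holds whenever $D\ge T^{A\tau}$ for a suitable constant $A$. In a large pool, the panel and the failure of **(E)** each add at most $C$ to the regret. In the upper bounds we therefore fix panel data satisfying **(E)** and study one donor outside the panel.

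## 4. Campaigning with a Single Theme

In this section $C=1$, and we write $u$ and $e$ for $u_1$ and $e_1$. Section 4.1 presents our algorithm, Section 4.2 states its guarantee, and Section 4.3 outlines the analysis. Section 4.4 treats irrevocable policies.

### 4.1. Campaign Algorithm

For a finite measure $\mu$ on types, let $W_s(\mu)$ be the largest $\mu$-integral of the expected net revenue of a rule over $s$ periods. Then $W_0=0$ and

$$W_s(\mu)=\max\{W_{s-1}(\mu),Q_s(\mu)\},\qquad Q_s(\mu)=\int u\,d\mu+\sum_{r\in\mathcal R}W_{s-1}(q_r\mu).$$

Since $Q_s$ is nondecreasing in $s$, induction gives $W_s=\max\{0,Q_s\}$.

A donor's *history* $h$ is her sequence of observed donations, with likelihood $L_h(q)=\prod_iq_{h_i}$. With $s$ periods left, an NPO that knows $G$ acts optimally by sending exactly when $W_s(L_hG)>0$. This rule is irrevocable. Algorithm 1 sends only when all plausible populations agree.

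---
**Algorithm 1** Pause-and-reactivate algorithm

1. Mail the panel in every period. Treat each other donor, with current history $h$, as follows.

   *# Cautious phase*
2. In period $t\le H$, send if $W_{T-t+1}(L_hG')>0$ for all $G'\in\mathcal C_{t-1}$. Otherwise pause the donor for this period.

   *# Informed phase*
3. Choose $\hat G\in\mathcal C_H$. In period $t>H$, send if $W_{T-t+1}(L_h\hat G)>0$.
---

### 4.2. Performance Analysis

**Theorem 1.** *Let $C=1$ and let the pool be large. There is a constant $A$, depending only on $|\mathcal R|$, such that Algorithm 1 satisfies*

$$R(G)\le R^\star(G)+A\qquad\text{for all }K,\ T\text{ and }G\in\mathcal G_K.$$

*Consequently $P(K,T,D)\asymp1$.*

The bound applies to each population separately. If knowing the types permits logarithmic regret, as in Theorem 1 of Wang et al., Algorithm 1 attains the same regret up to an additive constant. The same is true when types are so close that the optimal regret has order $\sqrt T$.

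### 4.3. Analysis Strategy

Under **(E)**, every letter of the cautious phase is optimal for the true population, so only pauses cause a loss. With $s=T-t+1$, define

$$\ell_t=\sum_{h}\big(W_s(L_hG)-W_{s-1}(L_hG)\big),$$

where the sum runs over the histories that can occur at the start of period $t$ and are paused in that period.

**Lemma 5.** *Under **(E)**, the regret of a donor outside the panel is at most $R^\star(G)+2+\sum_{t\le H}\ell_t$.*

Theorem 1 is trivial for bounded $T$. In the rest of this subsection we therefore assume **(E)**, $T\ge256$ and $H\le T/2$.

A donor is paused only if giving up on her is optimal for some plausible population. In that population she has almost no profit potential. Lemma 4 transfers this conclusion to the true population, except for types within about $1/t$ of breaking even.

**Lemma 6.** *For $8\le t\le H$,*

$$\ell_t\lesssim T^{-1/2}+\int|u|\min\{1,(t|u|)^{-3}\}\,dG+t^m\xi_t .$$

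This has a bounded sum over $t\le\sqrt T$, but not over all $t\le H$. For the later periods we need a sharper consequence of giving up being optimal. Let $\kappa(y)=\min\{|y|,|y|^{-1/2}\}$, with $\kappa(0)=0$.

**Lemma 7.** *Suppose that $W_s(\mu)=0$. Let $\bar N(q)$ be the expected number of letters that some irrevocable $s$-period rule sends to type $q$. Then, for every integer $b\ge1$,*

$$\int u\,\big(1+\tanh(bu)\big)\bar N\,d\mu\le30\,b\int\kappa(bu)\,d\mu .$$

The proof precedes the rule by a short test that favors types with large $u$. The cost of the test falls mainly on types with $|u|$ of order $1/b$. Transferring this inequality to the true population gives our second bound.

**Lemma 8.** *For $\sqrt T\le t\le H$ and every integer $1\le b\le\lceil\sqrt T\rceil$,*

$$\ell_t\lesssim\int|u|\,\mathbb 1\{|u|\le1/t\}\,dG+\frac tT\left[\int\kappa(bu)\,dG+\frac b{\sqrt T}+\frac T{b^2}\exp\Big(-\frac{t^2}{64A_1T}\Big)\right]+t^{m+1}\xi_t .$$

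We apply Lemma 8 with $b\approx\sqrt T\exp(-\gamma t^2/T)$. The factor $t/T$ is then proportional to the decrement of $\ln b$, so each type contributes a bounded total.

### 4.4. Campaigning without Reactivation

**Theorem 2.** *Let $C=1$. In a large pool, $P_{\rm irr}(K,T,D)\lesssim\min\{\tau,\sqrt{\tau\ln T}\}$. If $|\mathcal R|\ge3$, then for every $D$,*

$$P_{\rm irr}(K,T,D)\gtrsim\min\{\tau,\sqrt{\tau\ln T}\}.$$

The lower bound uses two populations that look identical for order $\tau$ periods. In one, mailing is essentially worthless. The other contains a rare segment that can be recognized, and repays the effort, only much later. An irrevocable policy must either keep mailing unprofitable donors or lose part of that segment for good.

## 5. Campaigning with Several Themes

We now let $C\ge2$. A simple algorithm is optimal up to constants, and the main work lies in the lower bound.

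### 5.1. Campaign Algorithm

---
**Algorithm 2** Stop-loss-then-restart algorithm

1. Mail the panel in every period. Treat each other donor as follows.

   *# Waiting phase*
2. In periods $1,\ldots,H$, run the stop-loss rule with limit $\sqrt H$ for each campaign.

   *# Informed phase*
3. Choose $\hat G\in\mathcal C_H$, discard the donor's history, and run a rule that is optimal for $\hat G$ over $T-H$ periods.
---

### 5.2. Performance Analysis

**Theorem 3.** *Let $C\ge2$. In a large pool, Algorithm 2 satisfies $R(G)\le R^\star(G)+2C\sqrt H+4C$ for all $G\in\mathcal G_K$. Conversely, $P(K,T,D)\gtrsim\sqrt\tau$ for every $D$, even if $\mathcal R=\{0,1\}$. In a large pool, therefore,*

$$P(K,T,D)\asymp\min\{\sqrt K,\ (T\ln T)^{1/4}\}.$$

### 5.3. Analysis Strategy

In our construction, campaign 1 is profitable for everybody. Its donations gradually separate *keen* donors, for whom campaign 2 is profitable, from *cold* donors, for whom it is not. In the first population, the NPO should wait for this free information instead of testing campaign 2.

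The second population also contains a rare profitable segment, which only campaign 2 can separate from the cold donors. The NPO must then test campaign 2 at some point. It should do so at once, because the test letters earn money from keen donors who have not yet been recognized. The two populations look identical for order $\tau$ periods, during which each of the two mistakes costs order $\tau^{-1/2}$ per period.

### 5.4. Discussion

Our results have the following limits.

- The upper bounds concern very large pools. The sufficient size $T^{A\tau}$ is polynomial in $T$ for fixed $K$, but we do not determine the smallest sufficient size.
- We do not optimize the dependence on $C$ and $|\mathcal R|$, and we make no claim of computational efficiency.
- The lower bound in Theorem 2 does not cover $|\mathcal R|=2$.
- As in Wang et al., preferences are stationary, so a pause does not make a donor lapse.

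## References

Azéma J, Yor M (1979) Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 90–115.

Bastani H, Simchi-Levi D, Zhu R (2022) Meta dynamic pricing: Transfer learning across experiments. *Management Science* 68(3):1865–1881.

Bogdanov A, Mande NS, Thaler J, Williamson C (2019) Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326.

Bradt RN, Johnson SM, Karlin S (1956) On sequential designs for maximizing the sum of $n$ observations. *Annals of Mathematical Statistics* 27(4):1060–1074.

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39(2):1012–1041.

DeVore RA, Lorentz GG (1993) *Constructive Approximation* (Springer).

Farias VF, Madan R (2011) The irrevocable multiarmed bandit problem. *Operations Research* 59(2):383–399.

Guha S (2026) Planned restlessness: Delayed meta bandits with budgets. arXiv:2610.38955.

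Hong J, Kveton B, Zaheer M, Chow Y, Ahmed A, Boutilier C (2020) Latent bandits revisited. arXiv:2006.08714.

Hong J, Kveton B, Zaheer M, Ghavamzadeh M (2022) Hierarchical Bayesian bandits. *AISTATS*. arXiv:2111.06929.

Kwon J, Efroni Y, Caramanis C, Mannor S (2022) Tractable optimality in episodic latent MABs. arXiv:2210.03528.

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113:221–253.

Maillard OA, Mannor S (2014) Latent bandits. *ICML*.

Pal S, Suggala AS, Shanmugam K, Jain P (2023) Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040.

Peskir G, Shiryaev A (2006) *Optimal Stopping and Free-Boundary Problems* (Birkhäuser).

Rabani Y, Schulman LJ, Swamy C (2014) Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*.

Robbins H (1956) An empirical Bayes approach to statistics. *Proceedings of the Third Berkeley Symposium* 1:157–163.

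Simchowitz M, Tosh C, Krishnamurthy A, Hsu D, Lykouris T, Dudík M, Schapire RE (2021) Bayesian decision-making under misspecified priors with applications to meta-learning. arXiv:2107.01509.

Vandermeulen RA, Scott CD (2019) An operator theoretic approach to nonparametric mixture models. *Annals of Statistics* 47(5):2704–2733.

Vinayak RK, Kong W, Valiant G, Kakade SM (2019) Maximum likelihood estimation for learning populations of parameters. *ICML*.

Wang Z, Peura H, Mikolon S, Wiesemann W. From data to donations: Optimal fundraising campaigns for non-profit organizations. Working paper.

## Appendix A: Proofs of the Results in Section 3

**Proof of Lemma 1:** Draw in advance a table of potential donations for each donor, with one row per period. Choose a donor uniformly at random. Regard her index, the other donors' tables and the policy's randomness as a seed. The seed is independent of her type and table, so the policy acts on her as a randomized rule $\pi^G$ with regret $R(G)$. The first $n$ actions use only the first $n$ rows of the other tables, whose law is determined by $P^n_G$.

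For the last claim, consider two one-type populations, in which donors always give $1$ or always give $0$. Both have $R^\star=0$. If campaign 1 is sent in period 1 with average probability $p$, the regrets are at least $(1-p)(1-e_1)$ and $pe_1$. The larger of these is at least $e_1(1-e_1)$. $\square$

**Proof of Lemma 2:** Let $S_j$ be the net revenue from $j$ letters. If $u\le0$, the regret is minus the expected final net revenue, which is at most $b+1$.

If $u>0$, Hoeffding's maximal inequality gives the stated probability bound. Hoeffding's lemma also shows that $\exp(-8uS_j)$ is a supermartingale, so the rule stops with probability at most $\exp(-8ub)$. The regret is then at most $su\exp(-8ub)\le s/b$. $\square$

**Proof of Lemma 3:** *(i)* Eliminate the last coordinate of $q$. Then $|p|\le B$ on the cube $[0,1/m]^{m-1}$. Substituting $q_i=(1+\cos\theta_i)/(2m)$ and expanding in a Fourier series gives

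$$p=\sum_{k\in\mathbb Z^{m-1},\ \|k\|_1\le n}p_k\prod_i\mathrm{Ch}_{|k_i|}(2mq_i-1),\qquad|p_k|\le B.$$

There are at most $(2m-1)^n$ terms. By the Chebyshev recurrence, the absolute values of the coefficients of each product sum to at most $(4m+3)^n$. Each monomial of degree at most $n$ is the probability of an event in $\Omega^n$, so its integrals under $G$ and $G'$ differ by at most $\mathrm{dist}_n(G,G')$. Finally, $(2m-1)(4m+3)\le12m^2$.

*(ii)* The cases $n\ge s$ and $n<2m$ are trivial, so let $2m\le n<s$. The polynomial $f(z)=\sum_\omega F(\omega)\prod_jz_{\omega_j}$ satisfies $|f(z)|\le\|z\|_1^s\le\exp(s\|z\|_1-s)$ on $\mathbb C^m$. Define

$$g(\theta)=\exp\Big(s-s\sum_iz_i\Big)f(z),\qquad z_i=\cos^2(\theta_i/2).$$

This function is entire, and it is even and $2\pi$-periodic in each variable. It equals $\mathbb E_zF$ when $z\in\mathcal S$, and $|g|\le1$ for real $\theta$. If $|\operatorname{Im}\theta_i|\le y\le1$ and the other variables are real, then

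$$|g|\le\exp\big(s(|z_i|-\operatorname{Re}z_i)\big)\le\exp\big(2s\sinh^2(y/2)\big)\le\exp(sy^2).$$

Cauchy's estimate gives $|\partial_i^kg|\le k!\,y^{-k}\exp(sy^2)$ for real $\theta$.

Take $l=\lfloor n/(2m)\rfloor$, $y=l/(6s)$ and $k=\lfloor ly/3\rfloor$. By Lemma 9(ii), the best approximation of degree $l$ in $\theta_i$ has error at most

$$\tfrac\pi2\,3^{-k}\exp(sy^2)\le5\exp\big(-l^2/(36s)\big).$$

For $k=0$ this follows from $|g|\le1$.

Now apply the operator of Lemma 9(iii) in each variable. In one variable its error is at most four times the best error, so the total error is at most $20\cdot3^m\exp(-l^2/(36s))$. The result is even in each $\theta_i$, and hence is a polynomial in $z$ of degree at most $2lm\le n$. Since $l\ge n/(4m)$, the claim follows.

*(iii)* We show that for any $a_0,\ldots,a_n\in\mathcal S$ and $0\le s\le T$ there is a linear map $\Lambda$, with $\ell_1$ operator norm at most $(2T+1)^n$, such that $\Lambda a_i^{\otimes n}=a_i^{\otimes s}$ for all $i$. This is clear for $n=0$. For the induction step, write

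$$q^{\otimes s}=a_0^{\otimes s}+\sum_{j=1}^sa_0^{\otimes(j-1)}\otimes(q-a_0)\otimes q^{\otimes(s-j)}.$$

Replace each last factor by $\Lambda_jq^{\otimes(n-1)}$, where $\Lambda_j$ is the map for $a_1,\ldots,a_n$ and length $s-j$. The identity remains true at $a_1,\ldots,a_n$. It also remains true at $a_0$, where the sum vanishes.

On $\mathcal S$ we have $q-a_0=q-a_0\sum_iq_i$, which is linear in $q$ with norm at most $2$. The new right-hand side is thus linear in $q^{\otimes n}$, with norm at most $1+2T(2T+1)^{n-1}\le(2T+1)^n$. To conclude, apply this with $n=2K-1$ to the atoms of $G$ and $G'$. $\square$

**Proof of Lemma 4:** For (i), the case $H=T$ is immediate and the case $H=2K-1$ follows from Lemma 3(iii), provided $A_3$ is large. In the remaining case, apply Lemma 3(i) and (ii) to the indicator of an arbitrary event in $\Omega^T$. This gives

$$\mathrm{dist}_T(G,G')\le4A_1T^{-A_2^2/A_1}+4(1+A_1)(12m^2)^H\varepsilon .$$

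As $T\ge2$, this is at most $1/T$ once $A_2$ and then $A_3$ are large. The claim about $V$ follows because net revenue is bounded in absolute value by $CT$.

For (ii), approximate $f$ by a polynomial $p$ of degree $n=\lfloor(t-1)/2\rfloor$ and apply Lemma 3(i) to $\psi p$. The absolute value of the integral is at most

$$2BA_1\exp\big(-n^2/(A_1t)\big)+2B(1+A_1)(12m^2)^t\,2^{-A_3t}.$$

Since $n^2/t\ge(t-4)/4$, this is at most $B\xi_t$ for large $A_3$. $\square$

## Appendix B: Proofs of the Results in Section 4

### B.1. Proofs of the Results in Section 4.3

Given the panel data, Algorithm 1 is a deterministic rule. Let $\mathcal H_t$ be the set of histories that it can produce by the start of period $t$. By induction, no member of $\mathcal H_t$ is a prefix of another, type $q$ reaches $h\in\mathcal H_t$ with probability $L_h(q)$, and $\sum_{h\in\mathcal H_t}L_h=1$.

**Proof of Lemma 5:** Let $Z_t$ be the expected net revenue before period $t$ plus $\sum_{h\in\mathcal H_t}W_{T-t+1}(L_hG)$. Then $Z_1=V^\star(G)$. If $h$ is mailed in period $t\le H$, then **(E)** gives $W_s(L_hG)>0$, so $W_s(L_hG)=Q_s(L_hG)$. Hence $Z_t-Z_{t+1}=\ell_t$.

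The quantity $Z_{H+1}$ is the value under $G$ of the cautious phase followed by the continuation that is optimal for $G$. Algorithm 1 uses the continuation that is optimal for $\hat G$, and so does at least as well under $\hat G$. Two applications of Lemma 4(i) show that its value under $G$ is at least $Z_{H+1}-2$. $\square$

**Grouping the paused histories.** Fix $t$ and $s=T-t+1\ge T/2$. Group the paused histories in $\mathcal H_t$ by how often each amount occurs. There are at most $t^m$ groups, and $L_h$ is the same function for all histories in a group.

For one group, let $f=\sum_hL_h$ and $\mu=fG$. Since $W_s$ is positively homogeneous, the group contributes $W_s(\mu)-W_{s-1}(\mu)$ to $\ell_t$. The measures $\mu$ of all groups sum to at most $G$.

Since the group is paused, some $G'\in\mathcal C_{t-1}$ satisfies $W_s(\mu')=0$, where $\mu'=fG'$. The stop-loss rule of Lemma 2, and Lemma 4(ii) with $\psi=1$, then give

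$$\int u^+d\mu'\le\frac{2|\mu'|}{\sqrt s},\qquad|\mu'|\le|\mu|+\xi_t. \tag{1}$$

**Proof of Lemma 6:** Let $k$ be the largest odd integer not exceeding $t/8$, so that $k\ge t/24$. We use the Jackson-type kernel $J(v)=(\mathrm{Ch}_k(v)/v)^4$, which is an even polynomial. Since $|\mathrm{Ch}_k(v)|=|\sin(k\arcsin v)|$, we have $J(v)\le v^{-4}$ on $[-1,1]$ and $J(v)\ge(2k/\pi)^4$ for $|v|\le1/k$. The polynomial

$$p(u)=u\int_{-1}^uJ\Big/\int_{-1}^1J$$

has degree $4k-2\le(t-1)/2$. On $[-1,1]$ it satisfies $|p|\le1$ and

$$0\le u^+-p(u)=|u|\int_{|u|}^1J\Big/\int_{-1}^1J\lesssim|u|\min\{1,(t|u|)^{-3}\}.$$

As $u$ is affine in $q$, Lemma 4(ii) gives $\int p\,d\mu\le\int p\,d\mu'+\xi_t\le\int u^+d\mu'+\xi_t$. Together with (1), this yields

$$\int u^+d\mu\lesssim\frac{|\mu|}{\sqrt T}+\int|u|\min\{1,(t|u|)^{-3}\}\,d\mu+\xi_t. \tag{2}$$

The last period of any rule earns at most $\int u^+d\mu$, so $W_s(\mu)-W_{s-1}(\mu)\le\int u^+d\mu$. Summing (2) over the groups proves the lemma. $\square$

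**Proof of Lemma 7:** Convert each observed donation $r$ into a random step $\pm1$ with conditional mean $r-e$. For a given type, the steps form a simple random walk with drift $u$. Consider the following test, in which each step uses one letter.

- *Part 1.* For $j=1,\ldots,b$, let $v_j=\lceil\sqrt{bj}\rceil$. Stage $j$ starts at position $j-1$. It is passed on reaching $j$, and the test fails on reaching $j-1-v_j$ first.
- *Part 2.* If all stages are passed, start a new walk at $0$. The test is passed if this walk reaches $b$ before $-b$.

*Passing probability.* The probability of passing Part 1 is nondecreasing in $u$. At $u=0$ it equals

$$\prod_j\frac{v_j}{v_j+1}\ge\exp\Big(-\sum_j(bj)^{-1/2}\Big)\ge\exp(-2).$$

By the gambler's ruin formula, Part 2 is passed with probability $(1+\tanh(b\operatorname{artanh}u))/2$. The number $\operatorname{artanh}u$ has the sign of $u$ and is at least as large in absolute value. Let $\varphi(u)$ be the overall passing probability, and let $\varphi_0\ge\exp(-2)$ be the probability of passing Part 1 at $u=0$. For either sign of $u$, we obtain

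$$u\,\varphi(u)\ge\tfrac12\varphi_0\,u\,(1+\tanh(bu)). \tag{3}$$

*Cost.* Let $\rho$ be the duration of the test. Since $v_j\le b$, each part ends no later than when its walk reaches $\pm b$. The expected time for this is $b\tanh(b\operatorname{artanh}u)/u\le b^2$ (and equals $b^2$ at $u=0$). Hence $\mathbb E\rho\le2b^2$.

Now let $u<0$. The maximum $X$ of an unstopped walk is geometric, with $\mathbb E[X+1]=(1+|u|)/(2|u|)\le1/|u|$. If Part 1 is passed, the steps of the whole test have a nonnegative sum. If it fails at stage $j$, then $j\le X+1$ and the sum is at least $-v_j\ge-2\sqrt{b(X+1)}$. Wald's identity and Jensen's inequality give $|u|\,\mathbb E\rho\le2\sqrt{b/|u|}$. Combining the two estimates,

$$u^-\,\mathbb E\rho\le2b\,\kappa(bu). \tag{4}$$

*Conclusion.* Run the test. If it is passed, run the given rule on fresh donations, and let $N\le s$ be the number of letters that this rule sends. Truncate the whole procedure after $s$ letters. The total number of letters lies between $N\mathbb 1\{\text{pass}\}$ and $\rho+N\mathbb 1\{\text{pass}\}$.

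The expected net revenue from a type is $u$ times the expected number of letters, so it is at least $u\varphi(u)\bar N-u^-\mathbb E\rho$. Its $\mu$-integral is at most $W_s(\mu)=0$. The claim follows from (3), (4) and $4\exp(2)<30$. $\square$

**Proof of Lemma 8:** Fix a group. Let $\bar N(q)$ be the expected number of letters sent by the irrevocable rule that attains $W_s(\mu)$. Then $\int u\bar N\,d\mu\ge0$.

*Step 1: the loss from a pause.* The rule mails type $q$ in its last period with probability at most $\bar N(q)/s$. Deleting that period gives $W_s(\mu)-W_{s-1}(\mu)\le s^{-1}\int u^+\bar N\,d\mu$. Since $b\le t$, we have $\tanh(bu)\ge b/(2t)$ for $u>1/t$. Therefore

$$W_s(\mu)-W_{s-1}(\mu)\le\int|u|\,\mathbb 1\{|u|\le1/t\}\,d\mu+\frac{2t}{bs}\int u\tanh(bu)\bar N\,d\mu. \tag{5}$$

*Step 2: polynomial approximation.* Let $a(u)=u(1+\tanh(bu))$ and $\Phi=a(u)\bar N-30b\,\kappa(bu)$. Lemma 7 gives $\int\Phi\,d\mu'\le0$. Put $n=\lfloor(t-1)/4\rfloor\ge\max\{3,t/8\}$ and $\delta=\exp(-t^2/(64A_1T))$. We approximate each ingredient of $\Phi$ by a polynomial of degree $n$.

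- For $\bar N$ the error is $O(T\delta)$, by Lemma 3(ii).
- For $a$ the error is $O(b^2/t^3)$, by Lemma 9(i), since $|a'''|\lesssim b^2$.
- For $b\,\kappa(bu)$ the error is $O(b^2/t)$, by Lemma 9(i), since this function is $b^2$-Lipschitz.

Substituting these into $\Phi$ gives a polynomial $\psi$ of degree at most $(t-1)/2$ with $|\psi|\lesssim T$ on $\mathcal S$. Using $|a(u)|\le2u^++1/b$ and $t\ge\sqrt T$, we get

$$|\Phi-\psi|\lesssim T\delta\,(u^++1/b)+b^2/\sqrt T.$$

*Step 3: transfer to $\mu$.* The integrand on the right of (2) is at most $1/t\le T^{-1/2}$. Hence (1) and (2) give $\int u^+d(\mu+\mu')\lesssim|\mu|/b+\xi_t$. By Lemma 4(ii),

$$\int\Phi\,d\mu\le\int|\Phi-\psi|\,d(\mu+\mu')+\Big|\int\psi\,d(\mu-\mu')\Big|\lesssim\Big(\frac{T\delta}b+\frac{b^2}{\sqrt T}\Big)|\mu|+T\xi_t .$$

Since $\int u\bar N\,d\mu\ge0$, we also have

$$\int u\tanh(bu)\bar N\,d\mu\le\int\Phi\,d\mu+30b\int\kappa(bu)\,d\mu.$$

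Insert these two bounds into (5) and sum over the groups. $\square$

### B.2. Proof of the Result in Section 4.2

**Proof of Theorem 1:** The lower bound is in Lemma 1. By Lemma 5, it remains to bound $\sum_{t\le H}\ell_t$. All constants in Lemmas 3 to 8 depend only on $m=|\mathcal R|$.

For $t<8$ we use $\ell_t\le1$. For $8\le t<\sqrt T$ we use Lemma 6. Its terms have a bounded sum, because $\sum_tt^{m+1}\xi_t\lesssim1$ and, for every $u$,

$$\sum_{t\ge1}|u|\min\{1,(t|u|)^{-3}\}\le\int_0^\infty\min\{1,y^{-3}\}\,dy=\tfrac32 .$$

For $\sqrt T\le t\le H$ we use Lemma 8 with $b=\lceil\beta_t\rceil$, where

$$\beta_t=\sqrt T\exp(-\gamma t^2/T),\qquad\gamma=\min\{1/(192A_1),\ 1/(8A_2^2)\}.$$

Since $H\le2A_2\sqrt{T\ln T}$, we have $\beta_t\ge1$, and so $\beta_t\le b\le2\beta_t$. The first term of Lemma 8 sums to at most $1$. The last two terms in its bracket are $O(\exp(-\gamma t^2/T))$, and $\sum_t(t/T)\exp(-\gamma t^2/T)\lesssim1$.

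For the remaining term, fix $u\neq0$ and let $\lambda_t=\ln(\beta_t|u|)$. Then $\kappa(bu)\le2\exp(-|\lambda_t|/2)$ and $\gamma t/T\le\lambda_{t-1}-\lambda_t\le1$. Hence

$$\sum_t\frac tT\,\kappa(\lceil\beta_t\rceil u)\lesssim\frac1\gamma\int_{-\infty}^\infty\exp(-|\lambda|/2)\,d\lambda\lesssim1 .$$

Integrating over $G$ completes the proof. $\square$

### B.3. A Hidden Segment

Both remaining lower bounds use the construction of this subsection. In each, types are indexed by $(y,u)\in[-1,1]\times[-w,w]$ for a constant $w\in(0,1)$. They have the following properties.

- The parameter $u$ is the expected net donation to a *target* campaign.
- For fixed $u$, the one-period distribution is affine in $y$. A certain *marker* outcome has probability equal to a constant plus $wy$.
- All types have the same support, with probabilities bounded below and Lipschitz in $(y,u)$. The one-period $\chi^2$-divergence between two types is therefore $O((y-y')^2+(u-u')^2)$.

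We write $N$ for the total number of target letters that a rule sends. Set

$$n=\Big\lfloor\frac{w\tau}{1200}\Big\rfloor,\qquad\zeta=\frac4w\sqrt{\frac{\ln T}T},\qquad z=n^{1/8}T^{-3/4}.$$

If $n$ is bounded, Lemma 1 already gives both lower bounds. We therefore take $n$ large, which forces $T$ to be large. The notation $o(\cdot)$ refers to $n\to\infty$, uniformly in $K$ and $T$.

Let $y_j$ and $\eta_j$ be the points and weights of Lemma 11. Since $3n\zeta\le(\ln T)/100$, we have $\eta_0\ge T^{-1/100}/2$. Using $n\le\sqrt{T\ln T}$ and $\frac1{16}-\frac1{100}>\frac1{20}$, we obtain

$$z^2T^{3/2}=n^{1/4},\qquad zn=o(1),\qquad\eta_0zT\ge\sqrt n\,T^{1/20}. \tag{6}$$

Define two distributions over types by

$$\nu^0=\sum_j\frac{|\eta_j|}2\big(\delta_{(y_j,z)}+\delta_{(y_j,-z)}\big),\qquad\nu^1=\sum_j|\eta_j|\,\delta_{(y_j,\,z\operatorname{sgn}\eta_j)},$$

where $\delta_{(y,u)}$ is a point mass. Each has at most $4n+6\le K-2$ atoms. We use four facts, in which $x\in[n^{-1/2},w]$ is a parameter.

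**(F1)** *We have $\mathrm{dist}_n(\nu^0,\nu^1)=0$.* Indeed, $\nu^1-\nu^0=\frac12\sum_j\eta_j(\delta_{(y_j,z)}-\delta_{(y_j,-z)})$, and every $n$-period probability is a polynomial of degree at most $n$ in $y$.

**(F2)** *Under $\nu^0$, every rule earns $O(n^{1/4})$ from the target campaign.* Its revenue is $\frac z2\sum_j|\eta_j|(\mathbb E_{(y_j,z)}N-\mathbb E_{(y_j,-z)}N)$, which is $O(zT\cdot z\sqrt T)$ by Lemma 10.

**(F3)** *From $\lfloor T/2\rfloor$ observations, a location test distinguishes $y=0$ from $|y|\ge\zeta$ with error probability at most $T^{-2}$.* The test declares $y=0$ if the marker frequency is within $w\zeta/2$ of its mean at $y=0$. The bound is Hoeffding's inequality.

**(F4)** *From $k=\lceil16x^{-2}\ln T\rceil\le T/4$ target letters, a screening test distinguishes $u=-x$ from $u=\pm z$ with error probability at most $T^{-2}$.* The donor passes if her average net donation exceeds $-x/2$. The bound follows from $z\le x/4$ and Hoeffding's inequality. When $u=-x$, the test costs $xk\lesssim\sqrt n\ln T$.

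### B.4. Proof of the Result in Section 4.4

**Proof of Theorem 2:** *Upper bound.* Outside the panel, run the stop-loss rule with limit $b=\sqrt{H\ln T}$ for $H$ periods. For donors who have not been dropped, discard the history and run the irrevocable rule that is optimal for some $\hat G\in\mathcal C_H$ over $T-H$ periods. This policy is irrevocable.

For a type with $u\le0$, the first phase has regret at most $\min\{H,b+1\}$, and being dropped causes no further regret. A type with $u>0$ is dropped in the first phase with probability at most $T^{-2}$, which costs at most $1/T$.

The optimal regret over $T-H$ periods is at most $R^\star(G)$, since regret is nonnegative in every period. By Lemma 4(i), the second phase thus contributes at most $R^\star(G)+2$. The upper bound follows from $H\asymp\tau$.

*Lower bound.* Choose $r\in\mathcal R\cap(0,1)$ and a distribution $q^\circ$ on $(0,r,1)$ with full support and mean $e$. With $w=\frac13\min_iq_i^\circ$, let type $(y,u)$ be

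$$q^\circ+wy\,(r-1,\,1,\,-r)+u\,(-1,\,0,\,1).$$

This family fits Appendix B.3, with the amount $r$ as marker. For a small constant $\gamma_1>0$, let

$$x=\min\big\{w,\ \gamma_1\sqrt{(\ln T)/n}\big\},\qquad G^i=\tfrac12\delta_{(0,-x)}+\tfrac12\nu^i\quad(i=0,1).$$

For large $n$ we have $x\ge n^{-1/2}$, and $nx\asymp\min\{\tau,\sqrt{\tau\ln T}\}$.

Fix an irrevocable policy and let $\pi^i=\pi^{G^i}$. By (F1) and Lemma 1, the probability $f(y,u)=\mathbb P_{(y,u)}(N<n)$ is the same for both rules. It is a polynomial of degree at most $n$ in $y$.

*Case 1: $f(0,-x)\le1/2$.* By (F2), $V(\pi^0,G^0)\le-nx/4+O(n^{1/4})$. Since $V^\star(G^0)\ge0$, the excess regret under $G^0$ is at least $nx/5$.

*Case 2: $f(0,-x)>1/2$.* If $\gamma_1$ is small enough, Lemma 10 gives $f(0,z)\ge T^{-1/100}/4$. We improve $\pi^1$ as follows. Whenever it would stop with $N<n$, run the screening test instead. If the donor passes, continue until $\lfloor T/2\rfloor$ new letters have been sent, and apply the location test to them. If that test declares $y=0$, send $\lfloor T/4\rfloor$ further letters.

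By (F3) and (F4), this raises the value under $G^1$ by at least

$$\frac z2\Big\lfloor\frac T2\Big\rfloor\sum_j\eta_jf(y_j,z\operatorname{sgn}\eta_j)+\frac z2\Big\lfloor\frac T4\Big\rfloor\eta_0f(0,z)-O(\sqrt n\ln T).$$

We have $\sum_j\eta_jf(y_j,0)=0$, and $|f(y,\pm z)-f(y,0)|\lesssim z\sqrt n$ by Lemma 10. The first term is therefore $O(n^{1/4})$ in absolute value. By (6), the second term is $\gtrsim\sqrt n\,T^{1/25}$. For large $n$, the excess regret under $G^1$ thus exceeds $nx$. $\square$

## Appendix C: Proof of the Result in Section 5

**Proof of Theorem 3:** *Upper bound.* The waiting phase has regret at most $2C\sqrt H$ by Lemma 2. As in the proof of Theorem 2, the informed phase has regret at most $R^\star(G)+2C$ under **(E)**. The panel and the failure of **(E)** add at most $2C$.

*Lower bound.* Choose $\theta\in(e_1,1)$ and $w>0$ such that $\theta\pm2w\in(e_1,1)$ and $e_2\pm2w\in(0,1)$. Type $(y,u)$ gives $1$ to campaign 1 with probability $\theta+wy$ and, independently, gives $1$ to campaign 2 with probability $e_2+u$. All its other donations are $0$. This family fits Appendix B.3, with campaign 2 as target and a donation to campaign 1 as marker.

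Always sending campaign 1 and never sending campaigns $3,\ldots,C$ causes no regret and loses no information. We may therefore reveal all campaign 1 donations to the rule and count only the revenue from campaign 2. This leaves $R^\star$ unchanged and does not increase the regret of any rule.

Let $x=n^{-1/2}$. Define the *keen* type $(8x/w,\,x)$, the *cold* type $(0,-x)$, and

$$G^i=\tfrac13\delta_{\rm keen}+\tfrac13\delta_{\rm cold}+\tfrac13\nu^i\qquad(i=0,1).$$

Fix a policy, let $\pi^i=\pi^{G^i}$, and let $\Gamma_i=V^\star(G^i)-V(\pi^i,G^i)$. By (F1) and Lemma 1, the two rules agree in the first $n$ periods. Let $N_t$ be the number of target letters sent in the first $t$ periods.

Let $B_t$ be the event that the marker frequency over the first $t$ periods exceeds $\theta+4x$, with $B_0=\emptyset$. Hoeffding's inequality gives

$$\mathbb P_{\rm keen}(B_t^c)\le\exp(-32t/n),\qquad\mathbb P_{\rm cold}(B_t)\le\exp(-32t/n). \tag{7}$$

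We show in three steps that $\max\{\Gamma_0,\Gamma_1\}\gtrsim\sqrt n$.

*Step 1: under $G^0$, early testing is costly.* Consider the rule that sends the target in period $t$ exactly on $B_{t-1}$. It ignores target donations, so it earns zero from $\nu^0$. The bounds in (7) each sum over $t$ to at most $1+n/32$. Hence

$$V^\star(G^0)\ge\frac x3\Big(T-2-\frac n{16}\Big).$$

On the other hand, (F2) gives

$$V(\pi^0,G^0)\le\frac x3\big(T-\mathbb E_{\rm cold}N_n\big)+O(n^{1/4}).$$

If $\mathbb E_{\rm cold}N_n\ge n/2$, then $\Gamma_0\ge\sqrt n/8$ for large $n$, and we are done.

Otherwise, apply Lemma 10 to $(n-N_n)/n$. The one-period divergence between the cold and keen types is $O(1/n)$, so there is a constant $\beta>0$ with

$$\mathbb E_{\rm keen}[n-N_n]\ge\beta n. \tag{8}$$

This also holds for $\pi^1$, to which $N$ and $N_t$ refer from now on. Fix an integer $M\ge1$ with $2M\exp(-32M)\le\beta/4$. We may assume that $\Gamma_1\le\sqrt n$.

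*Step 2: under $G^1$, cold donors are eventually tested.* We claim that

$$\mathbb P_{\rm cold}(N<Mn)=o(1). \tag{9}$$

Modify $\pi^1$ by applying the location test after $\lfloor T/2\rfloor$ periods. If it declares $y\ne0$, keep following $\pi^1$. Otherwise run the screening test. Then send the target in all remaining periods if the donor passes, and in none if she fails.

Test errors change the value by $o(1)$. When no test errs, the effects are as follows.

- Types with $|y|\ge\zeta$, which include the keen type, are unaffected.
- The revenue from the cold type falls by at most $O(\sqrt n\ln T)$.
- Type $(0,z)$ receives at least as many letters as before, and at least $T/4$ more on the event $\{N<Mn\}$.

No modification can gain more than $\Gamma_1\le\sqrt n$. Therefore

$$\frac{\eta_0zT}{12}\,\mathbb P_{(0,z)}(N<Mn)\lesssim\sqrt n\ln T,$$

and (6) yields $\mathbb P_{(0,z)}(N<Mn)=o(1)$.

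The event $\{N<Mn\}$ is determined by the rule's seed, the campaign 1 donations and the responses to the first $Mn$ target letters. Only the last of these differ in law between type $(0,z)$ and the cold type, with divergence $O(1/n)$ per response. Lemma 10 now gives (9).

*Step 3: under $G^1$, late testing is costly.* Define a rule $\pi^+$ that sends the target in each of the first $Mn$ periods and stores the responses. It simulates $\pi^1$ on the true campaign 1 donations, and answers the $i$-th simulated target letter with the $i$-th stored response as long as $i\le Mn$. This response is available in time, because the $i$-th letter cannot be sent before period $i$.

After period $Mn$, the rule $\pi^+$ considers sending only when the simulation sends. Suppose that this is the simulation's $i$-th letter.

- If $i>Mn$, then $\pi^+$ sends the letter and passes the response to the simulation.
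- If $i\le Mn$, then $\pi^+$ sends it only on the event $B_{Mn}$, and discards the response.

The simulation has the law of $\pi^1$, jointly with the campaign 1 donations. The number $N^+$ of target letters sent by $\pi^+$ satisfies

$$N^+-N=\begin{cases}Mn-N_{Mn}&\text{on }B_{Mn},\\ (Mn-N)^+&\text{otherwise.}\end{cases}$$

This difference lies in $[0,Mn]$, and $Mn-N_{Mn}\ge n-N_n$. By (7), (8) and (9),

$$\mathbb E_{\rm keen}[N^+-N]\ge\beta n-n\exp(-32M),\qquad\mathbb E_{\rm cold}[N^+-N]\le Mn\exp(-32M)+o(n).$$

The revenue from $\nu^1$ changes by at most $zMn=o(1)$. Hence, for large $n$,

$$\Gamma_1\ge V(\pi^+,G^1)-V(\pi^1,G^1)\ge\frac{\sqrt n}3\Big(\frac{3\beta}4-o(1)\Big)\ge\frac{\beta\sqrt n}6 .$$

Since $n\asymp\tau$, the proof is complete. $\square$

## Appendix D: Auxiliary Results

Lemma 9 collects classical theorems of Jackson, Favard and de la Vallée Poussin. See DeVore and Lorentz (1993, Chapters 7 and 9).

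**Lemma 9.**

*(i) If $g^{(k-1)}$ is $L$-Lipschitz on $[-1,1]$ and $n\ge k$, then $g$ is uniformly within $\alpha_kLn^{-k}$ of a polynomial of degree at most $n$, where $\alpha_k$ depends only on $k$.*

*(ii) For $k,l\ge1$, a smooth real $2\pi$-periodic function $g$ is uniformly within $\frac\pi2l^{-k}\|g^{(k)}\|_\infty$ of a trigonometric polynomial of degree at most $l$.*

*(iii) For $l\ge1$, there is an even trigonometric kernel of degree $2l-1$ whose convolution operator has norm at most $3$ in the supremum norm and fixes all trigonometric polynomials of degree at most $l$.*

**Lemma 10.** *Let $\mathbb P$ and $\mathbb P'$ be product measures whose factors have divergences $\chi^2(\mathbb P_i\|\mathbb P_i')$ summing to at most $\chi$. For every $F$ with values in $[0,1]$,*

$$(\mathbb EF)^2\le\exp(\chi)\,\mathbb E'F\qquad\text{and}\qquad|\mathbb EF-\mathbb E'F|\le\sqrt\chi .$$

**Proof of Lemma 10:** The likelihood ratio has second moment $\prod_i(1+\chi^2(\mathbb P_i\|\mathbb P'_i))\le\exp(\chi)$ under $\mathbb P'$, so the first claim follows from the Cauchy–Schwarz inequality. The second follows from Pinsker's inequality, because relative entropy is additive and is at most the $\chi^2$-divergence. $\square$

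**Lemma 11.** *Let $n\ge1$ and $0<\zeta\le1/2$. There are distinct points $y_0=0$ and $y_1,\ldots,y_{2n+2}$ with $\zeta\le|y_j|\le1$ for $j\ge1$, and real weights $\eta_j$, such that*

$$\sum_j|\eta_j|=1,\qquad\eta_0\ge\tfrac12\exp(-3n\zeta),\qquad\sum_j\eta_jp(y_j)=0$$

*for every polynomial $p$ of degree at most $2n+1$.*

**Proof of Lemma 11:** Let $x_0,\ldots,x_n$ be the extremal points of the degree-$n$ Chebyshev polynomial of the interval $[\zeta^2,1]$, and let $l_0,\ldots,l_n$ be their Lagrange basis polynomials. The numbers $l_i(0)$ alternate in sign. Interpolating that Chebyshev polynomial therefore gives

$$\sum_i|l_i(0)|=\mathrm{Ch}_n\Big(\frac{1+\zeta^2}{1-\zeta^2}\Big)\le\Big(\frac{1+\zeta}{1-\zeta}\Big)^n\le\exp(3n\zeta).$$

Place weight $1$ at $0$ and weight $-l_i(0)/2$ at each of $\pm\sqrt{x_i}$. Odd polynomials have weighted sum zero by symmetry. Even polynomials of degree at most $2n$ have weighted sum zero by interpolation in $y^2$. Normalizing the weights completes the proof. $\square$
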